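# Tight Loss Bounds for State Aggregation in Exact and Sampled Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

State aggregation reduces stochastic branching in Monte Carlo tree search at some cost in decision quality. For a $(p,q)$-consistent abstraction whose weights have divergence $m$, Hostetler, Fern, and Dietterich (2014) bounded this cost by $2d(p+mq)$ in an exact tree of depth $d$. We show that the true worst case is $(d-1)p+2dmq$. We also extend the bound to trees whose weights and transitions are sampled, where the earlier divergence can be close to 1. With $A$ actions and stratified sampling of width $w$, estimating the weights contributes nothing to the $mq$ term. At fixed confidence, the entire cost of sampling is $O(V_{\max}\sqrt{d\ln A/w})$, regardless of $q$ and of the numbers of ground and abstract states. No planner of that width achieves a better rate. The independent resampling in the original abstract sparse sampling algorithm costs a further $O(dq\sqrt{\ln A/w})$, which is also tight.

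## Introduction

Monte Carlo tree search (MCTS) selects actions in a Markov decision process (MDP) by simulating possible futures. When actions have many outcomes, the search can go deeper if similar outcomes share a node. The planner must then take one action for all the ground states in a node, and it must decide how much weight each of them receives. Both can cause errors.

Hostetler, Fern, and Dietterich (2014), henceforth HFD, quantified these errors. Suppose that each node has an action within $p$ of optimal for all of its ground states, and that their optimal values differ by at most $q$. Suppose also that each node's weights are within total variation distance $m$ of the exact update of its parent's weights. HFD's Theorem 1 states that exact abstract search to depth $d$ loses at most $2d(p+mq)$ at the root.

This leaves two questions. The first is whether the bound can be attained. The second, which HFD identify as a difficulty for sparse sampling, is what happens when the weights are estimated from simulations. A small sample from a large class is far from its source distribution in total variation. The bound can therefore remain near $2d(p+q)$ until the sample size is comparable to the size of the class.

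We answer both questions. Our main result gives the following bounds, where $\Lambda=(d-1)p+2dmq$ and the confidence level is fixed.

| How nodes are expanded | Loss at the root |
|---|---|
| Exactly | $\Lambda$ |
| By stratified sampling | $\Lambda+O\big(V_{\max}\sqrt{d\ln A/w}\big)$ |
| By independent sampling | $\Lambda+O\big((V_{\max}\sqrt d+dq)\sqrt{\ln A/w}\big)$ |

In the sampled cases, $m$ measures only the changes that the planner makes to its empirical weights, so a plain histogram has $m=0$. We prove that the first row is exact, including its constants, and that both sampling terms are optimal up to constant factors. It follows that sparse sampling can safely aggregate states that have only an optimal action in common.

## Background

We consider an MDP $\langle\mathcal S,\mathcal A,P,R\rangle$ with finitely many states, $A=|\mathcal A|\ge2$ actions, and start state $s_0$. For a distribution $\mu$ and a function $U$, we write $\mu U=\sum_t\mu(t)U(t)$.

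### Abstraction for Expectimax Trees

Fix a depth $d\ge1$. A *trajectory* of depth $k\le d$ is a sequence $t=s_0a_1s_1\dots a_ks_k$, and $t_0=s_0$ is the root. Trajectories inherit rewards and transitions from their last states. Write $P_aU(t)=\sum_{t'}P(t,a,t')U(t')$. We set $V^*(t)=R(t)$ at depth $d$, and at smaller depths

$$Q^*(t,a)=R(t)+P_aV^*(t),\qquad V^*(t)=\max_aQ^*(t,a).$$

The *loss* of a root action is $\ell(a)=V^*(t_0)-Q^*(t_0,a)$. If all leaves are zero-reward terminal states, the last level has no effect and our bounds hold with $d-1$ in place of $d$.

An abstraction function $\chi:\mathcal S\to\mathcal X$, applied to each state of a trajectory, produces a *history*. We identify a history $h$ with the set of trajectories that produce it, so $h_0=\{t_0\}$. Following HFD, $\chi$ is *$(p,q)$-consistent* if

$$|V^*(t_1)-V^*(t_2)|\le q,\qquad V^*(t)-Q^*(t,a_h)\le p\qquad\text{for all }t,t_1,t_2\in h.\tag{1}$$

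The first condition applies to every history. The second must hold for some action $a_h$ at each history of depth less than $d$. We take $a_{h_0}$ to be optimal. We allow $q=\infty$, with $0\cdot\infty=0$.

### Exact and Sampled Search Trees

An abstract search tree is built one level at a time. Each node is a history $h$ with a weighting distribution $\mu_h$ on $h$. Expanding $h$ with action $a$ produces a distribution $\rho_{h,a}$ over successor trajectories. A tree uses one of three rules throughout.

- **Exact expansion.** Set $\rho_{h,a}(t')=\sum_t\mu_h(t)P(t,a,t')$.
- **Stratified expansion of width $w$.** Split $\mu_h$ into finitely many point masses of sizes $\alpha_i\le1/w$, located at trajectories $t_i$ that need not be distinct. Draw $t_i'\sim P(t_i,a,\cdot)$ and give it mass $\alpha_i$.
- **Independent expansion of width $w$.** For $i=1,\dots,w$, draw $t_i\sim\mu_h$ and then $t_i'\sim P(t_i,a,\cdot)$. Give each $t_i'$ mass $1/w$.

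Let $\mathcal F_k$ record the construction through the choice of weights and splittings at depth $k$. Given $\mathcal F_k$, the samples used to expand that level are independent.

The children of $(h,a)$ are the histories $h'$ with $\rho_{h,a}(h')>0$. Each receives the distribution $\nu_{h'}=\rho_{h,a}(\cdot\mid h')$. The planner then chooses $\mu_{h'}$, possibly using everything sampled so far. The tree has *divergence at most $m$* if $\frac12\|\mu_{h'}-\nu_{h'}\|_1\le m$ always holds. In that case, for every non-root node $h$ and every function $U$ that varies by at most $c$ on $h$,

$$|\mu_hU-\nu_hU|\le mc.\tag{2}$$

Leaves have value $\mathcal V(h)=\mu_hR$. At other nodes,

$$\mathcal Q(h,a)=\mu_hR+\sum_{h'}\rho_{h,a}(h')\mathcal V(h'),\qquad\mathcal V(h)=\max_a\mathcal Q(h,a).$$

The search returns an action $\hat a$ maximizing $\mathcal Q(h_0,\cdot)$. With exact expansion, these are the tree, divergence, and decision rule of HFD's Theorem 1.

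## Optimality Results

We first prove the loss bound and then show that its terms are necessary.

**Theorem 1.** *Let $\chi$ be $(p,q)$-consistent, let the search tree have depth $d$ and divergence at most $m$, and put $\Lambda=(d-1)p+2dmq$.*

*(a) With exact expansion, $\ell(\hat a)\le\Lambda$.*

*Suppose further that $R\ge0$ and $V^*\le V_{\max}$. Let $\delta\in(0,1)$ and $L=d\ln A+\ln(2/\delta)$.*

*(b) With stratified expansion of width $w$, with probability at least $1-\delta$,*

$$\ell(\hat a)\le\Lambda+4\sqrt{V_{\max}V^*(t_0)\,\frac Lw}.$$

*(c) With independent expansion of width $w$, with probability at least $1-\delta$,*

$$\ell(\hat a)\le\Lambda+4\sqrt{\Big(V_{\max}V^*(t_0)+\frac{dq^2}{4}\Big)\frac Lw}.$$

*Proof.* Since $\sum_{h'}\rho_{h,a}(h')\nu_{h'}=\rho_{h,a}$, every function $U$ on trajectories satisfies

$$\mathcal Q(h,a)=\mu_hR+\rho_{h,a}U+\sum_{h'}\rho_{h,a}(h')\big[\mathcal V(h')-\nu_{h'}U\big].\tag{3}$$

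**Exact expansion.** We claim that at every node of depth $k\ge1$,

$$-(d-k)p-(d-k+1)mq\;\le\;\mathcal V(h)-\nu_hV^*\;\le\;(d-k+1)mq.$$

At a leaf, this is (2). At an internal node, take $U=V^*$ in (3). The first two terms add up to $\mu_hQ^*(\cdot,a)$. By (1) and (2), this is at most $\nu_hV^*+mq$ for every action and at least $\nu_hV^*-p-mq$ for $a_h$. The claim follows by backward induction. Applying (3) at the root gives

$$-(d-1)p-dmq\;\le\;\mathcal Q(h_0,a)-Q^*(t_0,a)\;\le\;dmq.$$

Comparing $\hat a$ with an optimal action proves (a).

**Transformed values.** For (b) and (c), rescale so that $V_{\max}=1$. Set $\sigma=0$ for stratified expansion and $\sigma=q$ for independent expansion. Bounding the sampling error separately at each level would not give the stated dependence on $d$. We instead absorb it into the curvature of two transforms of $V^*$.

Fix $\theta\in(0,\frac12]$, let $\lambda=w\theta$, and define on $[0,1]$

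$$f(x)=\frac1\theta\ln\Big(1+\frac{\theta x}{1-\theta}\Big),\qquad g(x)=-\frac1\theta\ln\Big(1-\frac{\theta x}{1+\theta}\Big).$$

Both $e^{\theta f}$ and $e^{-\theta g}$ are affine. Also $f(0)=g(0)=0$, and

$$1\le f'\le\frac1{1-\theta},\qquad\frac1{1+\theta}\le g'\le1,\qquad|f''|\le\frac{\theta}{(1-\theta)^2},\qquad|g''|\le\theta.\tag{4}$$

Hence $g(x)\le x\le f(x)$, and for $r,x\ge0$ with $r+x\le1$,

$$r+f(x)\le f(r+x),\qquad r+g(x)\ge g(r+x).\tag{5}$$

Put $F=f\circ V^*$ and $G=g\circ V^*$.

**One expansion.** Define $\bar f(h,a)$ to be $\mu_h\big[f(Q^*(\cdot,a))\big]$ in the stratified case and $f\big(\mu_hQ^*(\cdot,a)\big)$ in the independent case. Define $\bar g$ in the same way from $g$. For $h$ of depth $k<d$, we claim

$$\mathbb E\big[e^{\lambda(\mu_hR+\rho_{h,a}F)}\mid\mathcal F_k\big]\le e^{\lambda\bar f(h,a)},\qquad\mathbb E\big[e^{-\lambda(\mu_hR+\rho_{h,a}G)}\mid\mathcal F_k\big]\le e^{-\lambda\bar g(h,a)}.\tag{6}$$

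Condition on $\mathcal F_k$. In the stratified case $w\alpha_i\le1$. By Jensen's inequality and the fact that $e^{\theta f}$ is affine,

$$\mathbb E\,e^{\lambda\alpha_iF(t_i')}\le\big(\mathbb E\,e^{\theta F(t_i')}\big)^{w\alpha_i}=e^{\lambda\alpha_if(P_aV^*(t_i))}.$$

Multiply over $i$ and apply (5) with $r=R(t_i)$. In the independent case, the $t_i'$ are i.i.d. with $\mathbb E\,V^*(t_i')=\mu_hP_aV^*$. Thus $\mathbb E\,e^{\lambda\rho_{h,a}F}=e^{\lambda f(\mu_hP_aV^*)}$, and we apply (5) with $r=\mu_hR$. This proves the first inequality in (6). The same calculations with $-g$ in place of $f$ prove the second.

Now put

$$\beta=\frac{mq}{1-\theta}+\frac{\theta\sigma^2}{8(1-\theta)^2},\qquad\beta'=mq+\frac{\theta\sigma^2}8.$$

At every non-root internal node,

$$\bar f(h,a)\le\nu_hF+\beta\quad\text{for all }a,\qquad\bar g(h,a_h)\ge\nu_hG-p-\beta'.\tag{7}$$

To see this in the stratified case, note that $\bar f(h,a)\le\mu_hF$ and $\bar g(h,a_h)\ge\mu_hG-p$ by (1) and (4). Then apply (2), using that $F$ and $G$ vary on $h$ by at most $q/(1-\theta)$ and $q$.

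In the independent case, we have instead $\bar f(h,a)\le f(\mu_hV^*)$ and $\bar g(h,a_h)\ge g(\mu_hV^*)-p$. The variance of $V^*$ under $\mu_h$ is at most $q^2/4$, so Taylor's theorem and (4) give

$$f(\mu_hV^*)\le\mu_hF+\frac{\theta q^2}{8(1-\theta)^2},\qquad g(\mu_hV^*)\ge\mu_hG-\frac{\theta q^2}8.$$

Again (2) yields (7).

**Overestimation.** Let $Z_h=\mathcal V(h)-\nu_hF$. We show by backward induction that at depth $k\ge1$,

$$\mathbb E[e^{\lambda Z_h}\mid\mathcal F_k]\le A^{d-k}e^{\lambda(d-k+1)\beta}.\tag{8}$$

At a leaf, $\mathcal V(h)=\mu_hV^*\le\mu_hF\le\nu_hF+\beta$. Now let $h$ have depth $k<d$, and assume (8) at depth $k+1$. Take $U=F$ in (3). By convexity,

$$\exp\Big(\lambda\sum_{h'}\rho_{h,a}(h')Z_{h'}\Big)\le\sum_{h'}\rho_{h,a}(h')e^{\lambda Z_{h'}}.$$

The distribution $\rho_{h,a}$ is $\mathcal F_{k+1}$-measurable. Conditioning first on $\mathcal F_{k+1}$ and then using (6) gives

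$$\mathbb E[e^{\lambda\mathcal Q(h,a)}\mid\mathcal F_k]\le A^{d-k-1}e^{\lambda[\bar f(h,a)+(d-k)\beta]}.\tag{9}$$

For $k\ge1$, combining (9) with (7) and $e^{\lambda\mathcal V(h)}\le\sum_ae^{\lambda\mathcal Q(h,a)}$ proves (8).

At the root, $\bar f(h_0,a)=f(Q^*(t_0,a))$. Apply Markov's inequality to (9) and take a union bound over root actions. Except with probability $A^de^{-L}=\delta/2$, every $a$ satisfies

$$\mathcal Q(h_0,a)\le f(Q^*(t_0,a))+d\beta+L/\lambda.$$

Taking $a=\hat a$, and using $f(x)\le x/(1-\theta)$ and $\theta\le\frac12$, we obtain

$$(1-\theta)\mathcal V(h_0)\le Q^*(t_0,\hat a)+dmq+\frac{d\theta\sigma^2}4+\frac L\lambda.\tag{10}$$

**Underestimation.** Let $Y_h=\nu_hG-\mathcal V(h)$. The inductive claim at depth $k\ge1$ is now

$$\mathbb E[e^{\lambda Y_h}\mid\mathcal F_k]\le e^{\lambda[(d-k)p+(d-k+1)\beta']}.\tag{11}$$

At a leaf, $\mathcal V(h)\ge\mu_hG\ge\nu_hG-\beta'$. At depth $k<d$, use $\mathcal V(h)\ge\mathcal Q(h,a_h)$ and take $U=G$ in (3). Convexity, the inductive hypothesis, and (6) give

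$$\mathbb E[e^{-\lambda\mathcal V(h)}\mid\mathcal F_k]\le e^{\lambda[-\bar g(h,a_h)+(d-k-1)p+(d-k)\beta']}.$$

For $k\ge1$, this and (7) prove (11). At the root, write $v=V^*(t_0)$. Then $\bar g(h_0,a_{h_0})=g(v)\ge v-\theta v$. By Markov's inequality, except with probability $e^{-L}\le\delta/2$,

$$\mathcal V(h_0)\ge y:=v-\theta v-(d-1)p-dmq-\frac{d\theta\sigma^2}8-\frac L\lambda.\tag{12}$$

**Combining the bounds.** Since $y\le v$, we have $(1-\theta)y\ge y-\theta v$. With $u=v+d\sigma^2/4$, inequalities (10) and (12) therefore imply

$$\ell(\hat a)\le\Lambda+2\theta u+\frac{2L}{w\theta}.$$

If $wu\ge4L$, choose $\theta=\sqrt{L/(wu)}$ to get $\ell(\hat a)\le\Lambda+4\sqrt{uL/w}$. Otherwise the same bound holds trivially, because $\ell(\hat a)\le v\le u\le2\sqrt{uL/w}$. Undoing the rescaling proves (b) and (c). □

When $m=0$, part (b) does not need a consistency assumption. Let $\Delta_\chi=V^*(t_0)-\max_\pi V^\pi(t_0)$, where $\pi$ ranges over maps from histories to actions and $V^\pi$ is the value of $\pi$ in the ground tree. The policy $h\mapsto a_h$ shows that $\Delta_\chi\le(d-1)p$. It can be much smaller, since it ignores histories that the best such policy avoids.

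**Corollary 1.** *For any $\chi$, if $m=0$, then Theorem 1(b) holds with $\Delta_\chi$ in place of $\Lambda$.*

*Proof.* Here $\beta=\beta'=0$, and the proof of (10) makes no use of consistency. For a maximizing $\pi$, repeat the underestimation argument with $V^\pi$ and $Q^\pi$ in place of $V^*$ and $Q^*$, and with $a_h=\pi(h)$. We have $0\le V^\pi\le V^*$ and $Q^\pi(\cdot,a_h)=V^\pi$ on $h$, so the $p$ terms vanish. Since $g(V^\pi(t_0))\ge v-\Delta_\chi-\theta v$, inequality (12) holds with $\Delta_\chi$ in place of $(d-1)p$. The rest is unchanged. □

### Tightness of the Abstraction Error

The next result shows that $\Lambda$ is the exact worst case, even if maximizing $\mathcal Q$ is replaced by another deterministic decision rule.

**Theorem 2.** *Fix $d\ge1$, $A\ge2$, finite $p,q\ge0$, $m\in[0,1]$, and $\epsilon\in(0,1)$. There are MDPs $M_1,\dots,M_A$, each with a $(p,q)$-consistent abstraction and weights of divergence $m$, whose exact abstract trees have identical nodes, rewards, and transition probabilities. In $M_i$, every root action other than $i$ has loss*

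$$(1-\epsilon)(d-1)p+2dmq.$$

*Proof.* Number the actions $1,\dots,A$. For a bit $b$, define costs $c(b,a)$ by

$$c(0,1)=p,\quad c(1,1)=0,\qquad c(0,a)=0,\quad c(1,a)=p/\epsilon\quad(a\ne1).$$

For either bit, some action is free. If $b\sim\mathrm{Ber}(\epsilon)$ is unknown, action 1 has mean cost $(1-\epsilon)p$ and every other action has mean cost $p$.

Besides $s_0$, the states are tuples $(j,y,b,z)$. Here $j$ records the root action, $y\in\{0,p,p/\epsilon\}$ is the latest cost, and $b,z$ are bits. The abstraction retains only $(j,y)$, and $s_0$ has its own class. In $M_i$, let $r_i=(1+m)/2$ and $r_j=(1-m)/2$ for $j\ne i$. Set $R(s_0)=0$ and

$$R(j,y,b,z)=q(z-1+r_j)-y.$$

Every transition draws fresh independent bits $b'\sim\mathrm{Ber}(\epsilon)$ and $z'\sim\mathrm{Ber}(r_j)$. Root action $j$ leads to $(j,0,b',z')$. From $(j,y,b,z)$, action $a$ leads to $(j,y',b',z')$. If $j=i$, then $y'=c(b,a)$. Otherwise $y'=c(\tilde b,a)$ for another fresh bit $\tilde b\sim\mathrm{Ber}(\epsilon)$.

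The term $q(z'-1+r_j)$ has mean $mq$ if $j=i$ and mean $-mq$ otherwise. At depth $k\ge1$, therefore,

$$V^*(t)=\begin{cases}R(t)+(d-k)mq,&j=i,\\R(t)-(d-k)\big(mq+(1-\epsilon)p\big),&j\ne i.\end{cases}$$

Within a history these values differ by at most $q$, and action 1 is always within $p$ of optimal. Thus (1) holds. At the root, $Q^*(t_0,i)=dmq$, while every other action has value $-dmq-(1-\epsilon)(d-1)p$. This gives the stated loss.

Obtain $\mu_h$ from $\nu_h$ by replacing the last $z$ with an independent $\mathrm{Ber}(1-r_j)$ bit. Under $\nu_h$, that coordinate is $\mathrm{Ber}(r_j)$ and independent of all others, so the divergence is $|2r_j-1|=m$. Under $\mu_h$, the mean reward is $-y$ and the last $b$ is still $\mathrm{Ber}(\epsilon)$. The next cost thus has the same distribution whether or not $j=i$. The abstract tree does not depend on $i$. □

**Corollary 2.** *In the setting of Theorem 1(a), the supremum of the loss is exactly $(d-1)p+2dmq$. No deterministic rule that sees only the abstract tree has a smaller worst case. Every randomized rule has worst-case expected loss at least $(1-1/A)\Lambda$.*

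*Proof.* On the common tree of Theorem 2, some action $i$ is chosen with probability at most $1/A$, and with probability zero if the rule is deterministic. Consider $M_i$ and let $\epsilon\to0$. □

### Tightness of the Sampling Error

Our sampling lower bounds rest on the difficulty of detecting a small change along an unknown path. The following second-moment argument is adapted from Arias-Castro et al. (2008).

Attach a finite-valued random variable $X_s$ to each action string $s$ of length at most $n$. Under $\mathbb P$, start from some distribution for $X_\emptyset$ and draw each child $X_{sa}$ independently from a kernel $K(X_s,\cdot)$. For a string $\tau$ of length $n$, let $\mathbb P_\tau$ use a kernel $K'$ instead of $K$ on the $n$ edges of $\tau$.

**Lemma 1.** *Suppose that for every $x$, $K'(x,\cdot)\ll K(x,\cdot)$ and $\sum_yK'(x,y)^2/K(x,y)\le A^{1/17}$. Then $A^{-n}\sum_\tau\mathbb P_\tau$ is within total variation distance $1/8$ of $\mathbb P$.*

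*Proof.* Let $r=A^{1/17}$ and $D_\tau=d\mathbb P_\tau/d\mathbb P$, which is the product of the ratios $K'/K$ along $\tau$. Suppose that $\tau$ and $\tau'$ share exactly $J$ edges, and integrate $D_\tau D_{\tau'}$ from the leaves upward. Each unshared ratio has conditional mean 1, and each squared shared ratio has conditional mean at most $r$. Thus $\mathbb E[D_\tau D_{\tau'}]\le r^J$.

Two independent uniform paths have $J\ge k$ with probability $A^{-k}$ for $k\le n$. Hence the average $\bar D$ of the $D_\tau$ satisfies

$$\mathbb E\bar D^2-1\le\sum_{k\ge1}A^{-k}(r^k-r^{k-1})=\frac{r-1}{A-r}\le\frac1{16},$$

where the last step uses $r\le1+(A-1)/17$. By Cauchy–Schwarz, $\frac12\mathbb E|\bar D-1|\le\frac18$. □

**Theorem 3.** *Let $d\ge2$. Consider any planner, possibly adaptive, that learns the transitions only by simulation and draws at most $w$ samples from each state-action pair with a random outcome. There is an MDP with $R\ge0$, $V^*\le1$, and at most two successors per pair, on which the planner loses at least*

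$$\tfrac1{28}\min\big\{1,\sqrt{d\ln A/w}\big\}$$

*with probability at least $3/8$.*

*Proof.* Put $n=d-1$, $u=1/(4n)$, and $\eta=\min\{1,\sqrt{n\ln A/(6w)}\}$. The states are the action strings of length at most $d$, a goal with reward 1, and a terminal state. All other rewards are zero. The root is the empty string, and root action $j$ leads to the string $j$. From a string $s$ of length $1,\dots,d-1$, action $a$ reaches the goal with probability $u$ and otherwise reaches $sa$. The goal and the strings of length $d$ lead to the terminal state.

In this MDP, the planner chooses some root action $j$ with probability at most $1/2$. Form $M_\tau$ by raising the goal probability to $u(1+\eta)$ on the $n$ transitions along the path $\tau$ below $j$.

Draw $w$ outcomes in advance for each pair. The outcome vectors below $j$ satisfy the hypothesis of Lemma 1, because

$$\sum_y\frac{K'(x,y)^2}{K(x,y)}=\Big(1+\frac{u\eta^2}{1-u}\Big)^w\le e^{w\eta^2/(3n)}\le A^{1/18}.$$

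All other outcomes are independent of these and unchanged in distribution. So in some $M_\tau$, the planner chooses $j$ with probability at most $5/8$. Every other action there loses

$$(1-u)^n-(1-u-u\eta)^n\ge nu\eta(1-2u)^{n-1}\ge\eta/8.$$

The result follows from $n\ge d/2$ and $8\sqrt{12}<28$. □

## State Aggregation in MCTS Algorithms

We now apply these results to planners that have only $\chi$ and a ground simulator.

### Abstracting UCT

HFD's Theorem 2 shows that their algorithm $\chi$-UCT chooses actions with the same distribution as UCT run on the exact abstract tree with $m=0$. By Theorem 1(a), an optimal action of that tree loses at most $(d-1)p$. This replaces their limiting bound of $2dp$.

### Abstracting Sparse Sampling

HFD's algorithm $\chi$-SS, with a histogram as its weight estimator, performs independent expansion with $\mu_h=\nu_h$. Their analysis compares this histogram with the exact update. Suppose that each state carries a fresh uniform label from a set of size $N$, which $\chi$ ignores. The distance between the two distributions is then at least $1-w/N$, even though the label is irrelevant. Theorem 1(c) applies with $m=0$, whatever the value of $N$.

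A small change also removes the dependence on $q$. In *stratified $\chi$-SS*, a node holding a multiset of $n$ trajectories draws $\lceil w/n\rceil$ successors from each of them for each action. The successors receive equal weight and are divided among children by $\chi$. Each expansion uses at least $w$ and fewer than $2w$ simulator calls. Indeed, $n\lceil w/n\rceil<2w$ whenever $n<2w$, and the root has $n=1$.

**Corollary 3.** *Suppose that $R\ge0$ and $V^*\le V_{\max}$. For any $\chi$, stratified $\chi$-SS with*

$$w\ge\frac{16V_{\max}^2}{\varepsilon^2}\Big(d\ln A+\ln\frac2\delta\Big)$$

*loses at most $\Delta_\chi+\varepsilon$ with probability at least $1-\delta$. If $\chi$ is $(0,\infty)$-consistent, the returned action is $\varepsilon$-optimal with that probability.*

This is immediate from Corollary 1. By Theorem 3, the width is optimal up to a constant for $d\ge2$, fixed $\delta<3/8$, and $\varepsilon<V_{\max}/28$. Our last result shows that the original algorithm does not attain this rate.

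**Theorem 4.** *Let $d\ge300$, $w\ge d^2\ln A$, and $0<q<\infty$. There is an MDP with $R\ge0$ and $V^*\le q$, and a $(0,q)$-consistent abstraction, on which histogram $\chi$-SS loses*

$$\frac{(d-1)q}{20}\sqrt{\frac{\ln A}{w}}$$

*with probability at least $3/8$.*

*Proof.* Put $n=d-1$ and $\eta=\frac1{10}\sqrt{\ln A/w}$, so that $n\eta\le\frac1{10}$. Root action 1 leads to a state $(1,b)$, where $b$ is a uniform bit. Every action moves $(k,b)$ to $(k+1,b)$ for $k<d$. State $(d,b)$ has reward $qb$ and then terminates. The other root actions lead to a state that has reward $q(1+n\eta)/2$ and then terminates. All remaining rewards are zero. The abstraction hides only $b$, so it is $(0,q)$-consistent. Action 1 has loss $qn\eta/2$, which is the stated amount.

Index the nodes below root action 1 by strings $s$ of length at most $n$. Let $X_s$ be the fraction of samples at $s$ with $b=1$. Then $wX_\emptyset\sim\mathrm{Bin}(w,\frac12)$, the kernel $K(x,\cdot)$ is the law of $\mathrm{Bin}(w,x)/w$, and

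$$\mathcal Q(h_0,1)=q\max_{|s|=n}X_s.$$

It suffices to show that this maximum of the $X_s$ exceeds $(1+n\eta)/2$ with probability at least $3/8$.

Let $K'(x,\cdot)$ be the law of $\mathrm{Bin}(w,x+\eta)/w$ for $x\in[\frac14,\frac34]$, and let $K'=K$ elsewhere. Lemma 1 applies, because on that interval

$$\sum_y\frac{K'(x,y)^2}{K(x,y)}=\Big(1+\frac{\eta^2}{x(1-x)}\Big)^w\le e^{16w\eta^2/3}\le A^{1/17}.$$

Under $\mathbb P_\tau$, let $x_0,\dots,x_n$ be the values along $\tau$. Define a martingale by $N_0=x_0-\frac12$ and $N_k=N_{k-1}+x_k-\mathbb E_\tau[x_k\mid x_{k-1}]$. It satisfies $\mathbb E_\tau N_n^2\le d/(4w)$. By Doob's maximal inequality,

$$\mathbb P_\tau\Big(\max_k|N_k|\ge\frac{n\eta}2\Big)\le\frac{100d}{n^2\ln A}\le\frac12.$$

Outside this event, induction on $k$ gives $x_k=\frac12+k\eta+N_k\in[\frac14,\frac34]$, and so $x_n>(1+n\eta)/2$. The desired event thus has probability at least $1/2$ under every $\mathbb P_\tau$. By Lemma 1, it has probability at least $3/8$ under $\mathbb P$. □

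In this parameter range, Theorems 3 and 4 match both sampling terms of Theorem 1(c) at fixed confidence. When $q$ is comparable to $V_{\max}$, independent resampling needs order $d$ times the width that stratification needs. The reason is that it perturbs the weights afresh at every level, and maximization over actions selects the favorable perturbations.

## Related Work

The closest work is HFD, from which we take the abstract tree, $(p,q)$-consistency, single-step divergence, and $\chi$-SS. Their criteria generalize those of Li, Walsh, and Littman (2006). Our Theorem 1(a) refines their induction by observing that the $p$ error has only one sign. Hostetler, Fern, and Dietterich (2015; 2017) add adaptive refinement of the abstraction, and the later paper develops the same three-part error decomposition. The stratified rule is not our invention. Equal allocation of samples to ground states appears in that work, and stratification is standard in particle filtering (Kitagawa 1996). Our contribution is its loss bound and its separation from independent resampling.

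Jiang, Singh, and Lewis (2014) analyze UCT under approximate homomorphisms. Van Roy (2006), Abel, Hershkowitz, and Littman (2016), and Li and Bertsekas (2025) bound aggregation error outside tree search. Lim et al. (2023) and Kong and Indelman (2026) give finite-sample guarantees for particle-based search in partially observable problems, under likelihood-ratio or regularity assumptions. We need no such assumptions because we do not require the search to recover the value of the abstract problem.

Sparse sampling is due to Kearns, Mansour, and Ng (2002). For rewards in $[0,1]$, Jonsson et al. (2020, Lemma 1) give a sufficient width of order $d^5/\varepsilon^2$, up to a logarithmic factor. With the identity abstraction, Theorem 1 gives $O(d^3\ln A/\varepsilon^2)$ at fixed confidence. Our lower bounds concern width, and do not address the total number of calls made by planners that allocate samples unevenly.

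Our transforms play the role of the total-variance argument of Azar, Munos, and Kappen (2013), and are related to Hoeffding's (1963) affine bound on the exponential. Bounding a maximum by a sum of exponentials is the standard first-moment method for branching random walks (Biggins 1976).

## Summary

The worst-case loss of exact search under a $(p,q)$-consistent abstraction with divergence $m$ is $(d-1)p+2dmq$. In sampled trees, the same bound holds with an added sampling term that does not depend on the number of states. Stratified expansion makes this term independent of $q$ and optimal for its width, while independent resampling incurs a further tight term of order $dq\sqrt{\ln A/w}$. Accurate estimation of the weighting distributions is therefore unnecessary for abstract sparse sampling.
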